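# The Exact Growth Condition for an Inertial Subgradient Extragradient Method with Diminishing Step Sizes on Bounded Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subgradient extragradient method evaluates the cost bifunction at infeasible points, and we ask how fast the cost may grow there. We consider solvable strongly pseudomonotone equilibrium problems on bounded sets in real Hilbert spaces, with no Lipschitz-type condition. The step sizes $\zeta_n$ are non-increasing, diminishing and non-summable, and the inertia $\theta\in[0,1)$ and relaxation $\vartheta\in(0,1]$ are constant. Let $\ell$ be positive and non-decreasing. We prove that the method converges strongly on all such problems whose subgradients grow like $O(r\ell(r))$ if and only if $\liminf\zeta_n\ell(\mu R_n)=0$ for every $\mu>0$. Here $R_n=\zeta_0+\dots+\zeta_{n-1}$ if $\vartheta\le\vartheta_*:=2(1-\theta)^2/(1-\theta+2\theta^2)$, and $R_n=\rho^n$ for a number $\rho=\rho(\theta,\vartheta)>1$ otherwise. For $\zeta_n=1/(n+1)$, crossing $\vartheta_*$ lowers the critical growth from exponential to $r\log r$. For $\vartheta<\vartheta_*$ we also find the critical constant. The counterexamples are smooth, strongly monotone variational inequalities on an interval or a disc.

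**Keywords:** equilibrium problem; strongly pseudomonotone bifunction; subgradient extragradient method; diminishing step sizes; growth condition

## 1. Background

Let $\mathcal K$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ satisfy $f(v,v)=0$ on $\mathcal K$. The *equilibrium problem* [1] reads:

$$\text{Find } v^*\in\mathcal K \text{ such that } f(v^*,v)\ge0,\quad\forall\, v\in\mathcal K. \tag{1}$$

The choice $f(u,v)=\langle G(u),v-u\rangle$ gives the variational inequality for an operator $G$. The bifunction $f$ is called

(i) *$\gamma$-strongly pseudomonotone* on $\mathcal K$, where $\gamma>0$, if
$$f(v_1,v_2)\ge0\ \Longrightarrow\ f(v_2,v_1)\le-\gamma\|v_1-v_2\|^2,\quad\forall\, v_1,v_2\in\mathcal K;$$

(ii) *of Lipschitz type* on a set if, for some $L_1,L_2>0$ and all $v_1,v_2,v_3$ in that set,
$$f(v_1,v_3)\le f(v_1,v_2)+f(v_2,v_3)+L_1\|v_1-v_2\|^2+L_2\|v_2-v_3\|^2 .$$

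Hieu [2] solved problems satisfying (i) and (ii) by an extragradient method whose step sizes require no knowledge of $L_1,L_2$. We use step sizes of the same kind:

$$\zeta_n\ge\zeta_{n+1}>0,\qquad\lim_{n\to+\infty}\zeta_n=0,\qquad S_n:=\sum_{k=0}^{n-1}\zeta_k\to+\infty. \tag{2}$$

Kumam and Muangchoo [3] added inertia and relaxation. Following Censor et al. [4], they also replaced $\mathcal K$ by a half-space in the second subproblem, so their iterates may leave $\mathcal K$. Condition (ii) is defined on $\mathcal K$ in [3], but the proof applies it at infeasible points. Other papers impose it on all of $\mathcal H$; see, e.g., [5].

The distinction matters. Take $G(x)=x+x^3$, $\mathcal K=[-1,1]$ and $\zeta_n=1/\sqrt{n+1}$. Even without inertia, the method runs from the feasible point $1$ to infinity (Example 1). The half-space may be built on the far side of $\mathcal K$, and the second step then pushes the iterate outwards. Whether it returns depends on a race between the decay of $\zeta_n$ and the growth of the cost. We therefore ask: *on a bounded feasible set, exactly how much growth outside the set does the method tolerate, and how does inertia change the answer?*

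The closest results known to us concern the gradient projection method, whose iterates are feasible. Kha and Khanh [6] and Hai [7] proved that it converges with diminishing steps on bounded sets without Lipschitz continuity, and [6] shows that boundedness of the set cannot be dropped. Operators that are not globally Lipschitz have also been treated by line searches and adaptive steps; see, e.g., [8]. We know of no necessary and sufficient growth condition for a half-space method with prescribed steps.

In this paper, we give such a condition for bounded $\mathcal K$, all steps (2) and all constant parameters $\theta\in[0,1)$, $\vartheta\in(0,1]$ (Theorem 1). It replaces the Lipschitz-type condition entirely, and no continuity in the first argument of $f$ is needed. The condition changes abruptly across the curve

$$\vartheta_*=\vartheta_*(\theta):=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}. \tag{3}$$

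The inequality $\vartheta<\vartheta_*$ is known as a sufficient condition for convergence of relaxed inertial proximal iterations [9,10]. Here the method also converges beyond this curve, but only under much slower growth. Below the curve, Theorem 2 locates the critical constant.

Section 2 collects auxiliary facts. Section 3 contains the method, the counterexamples and the theorems. Section 4 evaluates the criterion for the step sizes tested in [3].

## 2. Preliminaries

From now on, $\mathcal K$ is **bounded**, $\theta\in[0,1)$, $\vartheta\in(0,1]$, and (2) holds. We write $P_{\mathcal K}$ for the metric projection, $N_{\mathcal K}$ for the normal cone, and $\partial_2f(w,v)$ for the subdifferential of $f(w,\cdot)$ at $v$. The letter $\ell$ denotes a positive non-decreasing function on $(0,+\infty)$. Constants $C$ do not depend on $n$ and may change from line to line.

**Lemma 1** ([11])**.** *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-p_n)a_n+p_nq_n$, where $p_n\in[0,1]$, $\sum p_n=+\infty$ and $q_n\to0$. Then $a_n\to0$.*

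**Lemma 2** (discrete positive real lemma [12])**.** *Let $Z(z)=J+E(zI-F)^{-1}D$ be a minimal realization of a real scalar rational function. Suppose that $Z$ has no poles and $\operatorname{Re}Z\ge0$ on $\{|z|\ge1\}$. Then there is a positive definite matrix $P$ such that, with $\|\xi\|_P^2=\xi^TP\xi$,*
$$\|F\xi+Dg\|_P^2-\|\xi\|_P^2\le2g\,(E\xi+Jg)\quad\text{for all real vectors }\xi\text{ and all }g\in\mathbb R.$$

The next lemma adapts the usual descent estimate for inertial gradient methods [13] to the function $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$. Put
$$N(u,d):=\Big(\vartheta\operatorname{dist}(u,\mathcal K)^2+\tfrac{1+\theta^2}{2}\|d\|^2\Big)^{1/2}.$$

**Lemma 3.** *There is $q\in(0,1)$ such that, for all $u,d,\eta\in\mathcal H$, the points $w=u+\theta d$ and $u'=(1-\vartheta)w+\vartheta\eta$ satisfy*
$$N(u',u'-u)\le qN(u,d)+\sqrt2\,\|\eta-P_{\mathcal K}w\|.$$

**Proof.** First let $\eta=P_{\mathcal K}w$. Put $h=w-P_{\mathcal K}w$ and $d'=u'-u=\theta d-\vartheta h$. Then $\operatorname{dist}(u',\mathcal K)=(1-\vartheta)\|h\|$. Convexity of the squared distance gives $\operatorname{dist}(u,\mathcal K)^2\ge\|h\|^2-2\theta\langle h,d\rangle$. Hence
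$$\vartheta\operatorname{dist}(u',\mathcal K)^2+\|d'\|^2\le\vartheta\operatorname{dist}(u,\mathcal K)^2+\theta^2\|d\|^2-\vartheta^2(1-\vartheta)\|h\|^2,$$
and therefore
$$N(u',d')^2\le N(u,d)^2-\tfrac{1-\theta^2}{2}\big(\|d\|^2+\|d'\|^2\big).$$
Since $\operatorname{dist}(u,\mathcal K)\le\|h\|+\|d\|$ and $\vartheta h=\theta d-d'$, we have $N(u,d)^2\le C(\|d\|^2+\|d'\|^2)$, with $C$ depending only on $\theta,\vartheta$. This proves the claim in the special case.

A general $\eta$ shifts both $u'$ and $d'$ by $\vartheta(\eta-P_{\mathcal K}w)$. This changes $N$ by at most $\sqrt2\|\eta-P_{\mathcal K}w\|$. □

We call problem (1) *admissible* if the following conditions hold:

- **(C1)** $f(v,v)=0$ on $\mathcal K$, $f$ is $\gamma$-strongly pseudomonotone on $\mathcal K$, and (1) has a solution $v^*$ (necessarily unique);
- **(C2)** $f(w,\cdot)$ is convex and continuous on $\mathcal H$ for each $w\in\mathcal H$;
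- **(C3)** $\Gamma_f(r):=\sup\{\|t\|:t\in\partial_2f(w,v),\ \|w\|\le r,\ v\in\mathcal K\}<+\infty$ for each $r>0$.

By (C3), $M_f:=\sup_{v\in\mathcal K}\operatorname{dist}(0,\partial_2f(v,v))$ is finite. For a variational inequality, $\Gamma_f(r)=\sup_{\|w\|\le r}\|G(w)\|$ and $M_f=\sup_{\mathcal K}\|G\|$.

## 3. Main Results

We study the method of [3] with constant parameters and without its stopping test. As in [5], $t_n$ is a subgradient supplied by the optimality condition of Step 1, which ensures $\mathcal K\subset\mathcal H_n$.

---
**Algorithm 1.** Relaxed inertial subgradient extragradient method.

**Step 0:** Take any $u_{-1},u_0\in\mathcal H$ and set $n=0$.

**Step 1:** Put $w_n=u_n+\theta(u_n-u_{n-1})$ and $v_n=\arg\min_{v\in\mathcal K}\{\zeta_nf(w_n,v)+\frac12\|w_n-v\|^2\}$.

**Step 2:** Take $t_n\in\partial_2f(w_n,v_n)$ with $\nu_n:=w_n-\zeta_nt_n-v_n\in N_{\mathcal K}(v_n)$, and put $\mathcal H_n=\{x:\langle\nu_n,x-v_n\rangle\le0\}$.

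**Step 3:** Put $\eta_n=\arg\min_{v\in\mathcal H_n}\{\zeta_nf(v_n,v)+\frac12\|w_n-v\|^2\}$.

**Step 4:** Put $u_{n+1}=(1-\vartheta)w_n+\vartheta\eta_n$, increase $n$ by one and return to Step 1.

---

We use the notation
$$d_n=u_n-u_{n-1},\quad g_n=w_n-\eta_n,\quad N_n=N(u_n,d_n),\quad b=\frac{\theta}{1-\theta},\quad c=\frac{\vartheta}{1-\theta}.$$
In Lemmas 4–6 the problem is admissible.

**Lemma 4.** *For every $n$:*

*(a) $\|v_n-P_{\mathcal K}w_n\|\le\zeta_n\|t_n\|$ and $\|\eta_n-v_n\|\le\zeta_n(M_f+\|t_n\|)$;*

*(b) $\langle g_n,\eta_n-v^*\rangle\ge\gamma\zeta_n\|v_n-v^*\|^2-\zeta_nM_f\|\eta_n-v_n\|$;*

*(c) $\|\eta_n-v_n\|\le\|w_n-v^*\|+C$;*

*(d) if $\zeta_n\|t_n\|\le s\|w_n-v_n\|$ with $0\le s<1$, then $\|g_n\|\ge\frac{1-s}{1+s}\|w_n-v_n\|$.*

**Proof.** Step 2 says that $v_n=P_{\mathcal K}(w_n-\zeta_nt_n)$, which gives the first bound in (a). By the definition of $M_f$, we have $f(v_n,\eta_n)\ge-M_f\|\eta_n-v_n\|$. Optimality of $\eta_n$ therefore yields
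$$\langle g_n,\eta_n-x\rangle\ge\zeta_n\big(f(v_n,\eta_n)-f(v_n,x)\big)\ge-\zeta_nM_f\|\eta_n-v_n\|-\zeta_nf(v_n,x),\quad\forall\, x\in\mathcal H_n. \tag{4}$$
Take $x=v_n$ and use $\langle\nu_n,\eta_n-v_n\rangle\le0$. Then
$$\|\eta_n-v_n\|^2=\langle w_n-v_n,\eta_n-v_n\rangle-\langle g_n,\eta_n-v_n\rangle\le\zeta_n(\|t_n\|+M_f)\|\eta_n-v_n\|,$$
which completes (a). Taking $x=v^*$ in (4) and using (C1) gives (b).

By (b), the number $p=\|\eta_n-v^*\|$ satisfies
$$p^2\le(\|w_n-v^*\|+\zeta_0M_f)\,p+\zeta_0M_f\operatorname{diam}\mathcal K .$$
Thus $p\le\|w_n-v^*\|+C$, and (c) follows.

Under the hypothesis of (d), we have $\langle\nu_n,g_n\rangle\ge\langle\nu_n,w_n-v_n\rangle\ge(1-s)\|w_n-v_n\|^2$ and $\|\nu_n\|\le(1+s)\|w_n-v_n\|$. These two bounds give (d). □

Lemmas 3 and 4(a) imply
$$N_{n+1}\le qN_n+\sqrt2\,\zeta_n(M_f+2\|t_n\|). \tag{5}$$

We also need an energy of the kind used in [9,10]:
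$$y_n:=u_n-v^*+bd_n,\qquad V_n:=\|y_n\|^2+b^2\|d_n\|^2 .$$
Step 4 gives
$$d_{n+1}=\theta d_n-\vartheta g_n,\qquad y_{n+1}=y_n-cg_n,\qquad w_n-v^*=y_n-\theta bd_n. \tag{6}$$
Expand $V_{n+1}$ and substitute $y_n=(\eta_n-v^*)+g_n+\theta bd_n$ in $\langle g_n,y_n\rangle$. This gives
$$V_{n+1}-V_n=-2c\langle g_n,\eta_n-v^*\rangle-(1-\theta^2)b^2\big(\|d_n\|^2+2c\langle g_n,d_n\rangle\big)+\big(c^2(1+\theta^2)-2c\big)\|g_n\|^2.$$
Since $1+\theta^2+(1-\theta^2)b^2=2(1-\theta)/\vartheta_*$, completing the square yields
$$V_{n+1}=V_n-2c\langle g_n,\eta_n-v^*\rangle-(1-\theta^2)b^2\|d_n+cg_n\|^2-2c\Big(1-\frac{\vartheta}{\vartheta_*}\Big)\|g_n\|^2. \tag{7}$$

The next lemma shows that the method can fail only by being unbounded.

**Lemma 5.** *If $\{w_n\}$ is bounded, then $\{u_n\}$, $\{w_n\}$, $\{v_n\}$ and $\{\eta_n\}$ converge strongly to $v^*$.*

**Proof.** By (C3), $\{t_n\}$ is bounded. Hence (5) and the convexity of the square give $N_{n+1}^2\le qN_n^2+C\zeta_n^2$. Lemma 4(a) gives $\|\eta_n-v_n\|\le C\zeta_n$ and
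$$\|d_n\|+\|g_n\|+\|w_n-v_n\|\le C(N_n+\zeta_n). \tag{8}$$
By (7), (8) and Lemma 4(b), for some constant $A>0$,
$$V_{n+1}\le V_n-2c\gamma\zeta_n\|v_n-v^*\|^2+AN_n^2+C\zeta_n^2 .$$
So $U_n:=V_n+\frac{A+1}{1-q}N_n^2$ satisfies
$$U_{n+1}\le U_n-2c\gamma\zeta_n\|v_n-v^*\|^2-N_n^2+C\zeta_n^2 .$$
By (6) and (8), we also have $U_n\le C(\|v_n-v^*\|^2+N_n^2+\zeta_n^2)$. Since $\zeta_n\le\zeta_0$, it follows that
$$U_{n+1}\le(1-\varepsilon\zeta_n)U_n+C\zeta_n^2$$
for some $\varepsilon\in(0,1/\zeta_0)$. Lemma 1 gives $U_n\to0$. Thus $y_n\to0$ and $N_n\to0$, and (6) and (8) finish the proof. □

Next, we determine how fast the iterates can escape. For $\vartheta>\vartheta_*$ we use a frequency-domain argument, in the spirit of [14]. Let
$$\Phi(z):=\frac{\vartheta\,((1+\theta)z-\theta)}{(1-z)(z-\theta)} .$$
Near $z=1$ we have $\Phi(z)=-c/(z-1)+\vartheta b^2+O(|z-1|)$. On the unit circle, $\operatorname{Re}\frac1{z-1}=-\frac12$. So $\operatorname{Re}\Phi(z)\to c/2+\vartheta b^2=\vartheta/\vartheta_*$ as $z\to1$ along that circle. Also $\Phi(\infty)=0$. Consequently, for $\vartheta>\vartheta_*$ the number
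$$\rho:=\max\{|z|:\operatorname{Re}\Phi(z)\ge1\}$$
exists and exceeds $1$. Moreover, $\operatorname{Re}\Phi\le1$ on $\{|z|\ge\rho\}$, with equality at some point of modulus $\rho$. We define the *escape radius*
$$R_n:=\begin{cases}S_n,&\vartheta\le\vartheta_*,\\ \rho^n,&\vartheta>\vartheta_*.\end{cases} \tag{9}$$

**Lemma 6.** *Whatever the growth of $\Gamma_f$, we have $\|u_n\|=O(R_n)$.*

**Proof.** Let $\vartheta\le\vartheta_*$. By (6), (7) and Lemma 4(b),(c), we have $V_{n+1}\le V_n+C\zeta_n(1+\sqrt{V_n})$. Hence $\sqrt{1+V_{n+1}}\le\sqrt{1+V_n}+C\zeta_n$, and $\|u_n-v^*\|\le\sqrt{2V_n}=O(S_n)$.

Let $\vartheta>\vartheta_*$. Then $\theta>0$, because $\vartheta_*(0)=2$. The state $\xi_n=(u_n-v^*,d_n)^T$ satisfies $\xi_{n+1}=F\xi_n+Dg_n$ and $w_n-v^*=E\xi_n$, where
$$F=\begin{pmatrix}1&\theta\\0&\theta\end{pmatrix},\qquad D=-\vartheta\begin{pmatrix}1\\1\end{pmatrix},\qquad E=(1\ \ \theta).$$
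One computes $E(zI-F)^{-1}D=\Phi(z)$. The realization is minimal, since $\Phi$ has the two poles $1$ and $\theta$.

The function $Z(z)=1-\Phi(\rho z)$ has the minimal realization $(F/\rho,\,D/\rho,\,-E,\,1)$ and satisfies the hypotheses of Lemma 2. Apply that lemma to each coordinate in an orthonormal basis of $\mathcal H$, and sum. We obtain an equivalent norm $\|\cdot\|_P$ on $\mathcal H^2$ with
$$\rho^{-2}\|\xi_{n+1}\|_P^2-\|\xi_n\|_P^2\le-2\langle g_n,\eta_n-v^*\rangle\le C(1+\|\xi_n\|_P),$$
where the last step uses Lemma 4(b),(c). Thus $\|\xi_{n+1}\|_P\le\rho\|\xi_n\|_P+C$, and $\|\xi_n\|_P=O(\rho^n)$. □

The next two lemmas show that both speeds are attained. For a variational inequality, Steps 1 and 3 become
$$v_n=P_{\mathcal K}(w_n-\zeta_nG(w_n)),\qquad\eta_n=P_{\mathcal H_n}(w_n-\zeta_nG(v_n)).$$

**Lemma 7.** *Let $0<\mu<cM$ and $\liminf\zeta_n\ell(\mu S_n)>1$. There is an odd $C^\infty$ function $G:\mathbb R\to\mathbb R$ with $\inf G'>0$, $G(1)=M$ and $G(r)\le r\ell(r)$ for large $r$, such that Algorithm 1 on $\mathcal K=[-1,1]$ has an orbit with $u_n\to+\infty$.*

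**Proof.** Fix $a>1$ with $(a+2)/\zeta_0>M$. We first define the orbit, by $u_{-1}=u_0=a$, $\eta_n=w_n+M\zeta_n$ and Step 4. Then $d_{n+1}=\theta d_n+\vartheta M\zeta_n$, so $d_n\ge0$ and $d_n\to0$. By (6) with $v^*=0$,
$$w_n=a+cMS_n-\theta bd_n,\qquad w_{n+1}-w_n=\theta^2d_n+(1+\theta)\vartheta M\zeta_n>0 .$$

Prescribe $G(0)=0$, $G(1)=M$ and $G(w_n)=(w_n+2)/\zeta_n$. The nodes tend to infinity, and the slopes between consecutive nodes exceed some $\gamma>0$. Interpolate $G(x)-\gamma x$ by a non-decreasing $C^\infty$ function that is constant near each node, and extend $G$ as an odd function.

Now $w_n-\zeta_nG(w_n)=-2$. Hence $v_n=-1$ and $\mathcal H_n=[-1,+\infty)$, and Step 3 returns $w_n+M\zeta_n$. So the sequence is an orbit of Algorithm 1, and it tends to $+\infty$.

Finally, let $r\in[w_n,w_{n+1}]$ with $n$ large. Then $r\ge\mu S_{n+1}$, and
$$\frac{G(r)}r\le\frac{w_{n+1}+2}{w_n\,\zeta_{n+1}}=\frac{1+o(1)}{\zeta_{n+1}}\le\ell(\mu S_{n+1})\le\ell(r).\qquad\square$$

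**Lemma 8.** *Let $\vartheta>\vartheta_*$ and $\liminf\zeta_n\ell(\mu\rho^n)>0$ for some $\mu>0$. There is a strongly monotone $C^\infty$ operator $G:\mathbb R^2\to\mathbb R^2$ with $G(0)=0$ and $\sup_{\|x\|\le r}\|G(x)\|=O(r\ell(r))$, such that Algorithm 1 on the closed unit disc has an orbit with $\|u_n\|\to+\infty$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Choose $z$ with $|z|=\rho$ and $\Phi(z)=1+i\tau$, $\tau\in\mathbb R$. Put $\lambda=1/(1+i\tau)$. Then $\operatorname{Re}\lambda=|\lambda|^2$, and so $|1-\vartheta\lambda|\le1$. The relation $\lambda\Phi(z)=1$ says that $z$ solves
$$z^2=(1-\vartheta\lambda)\big((1+\theta)z-\theta\big). \tag{10}$$
The other root has modulus $\theta|1-\vartheta\lambda|/\rho<1$. Fix $L\ge2$ with $8|\tau|\le(L-1)\log\rho$, and put
$$\alpha_n=\frac{L-1}{L\zeta_n},\qquad\beta_n=\frac{\tau}{L\zeta_n}.$$

*The orbit.* For a large $a>0$, let $u_{-1}=a/z$ and $u_0=a$. Given $w_n$, let $e_n$ be a unit vector with $\lambda w_n=|\lambda w_n|e_n$. Define
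$$\mathcal H_n=\{x:\langle e_n,x\rangle\le1\},\qquad\eta_n=P_{\mathcal H_n}\big(w_n-\zeta_n(\alpha_0+i\beta_0)e_n\big),$$
and obtain $u_{n+1}$ from Step 4.

Since $\langle w_n,e_n\rangle=|\lambda w_n|$, we have $P_{\mathcal H_n}w_n=(1-\lambda)w_n+\min\{|\lambda w_n|,1\}e_n$. Nonexpansiveness of the projection then gives
$$u_{n+1}=(1-\vartheta\lambda)\big((1+\theta)u_n-\theta u_{n-1}\big)+O(1),$$
uniformly in $n$ and $a$. By (10) and variation of constants, $u_n=az^n+O(\rho^n)$. Hence $w_n=a(1+\theta-\theta/z)z^n+O(\rho^n)$, again uniformly in $a$. Because $|1+\theta-\theta/z|\ge1$, we can fix $a$ so large that $r_n:=|w_n|$ satisfies
$$r_{n+1}\ge\sqrt\rho\,r_n,\qquad r_n\ge\max\{2L,\mu\rho^{n+1}\},\qquad\forall\, n\ge0. \tag{11}$$

*The operator.* Let $G(x)=(\alpha(|x|)+i\beta(|x|))x$, where the $C^\infty$ functions $\alpha,\beta$ equal $\alpha_0,\beta_0$ on $[0,r_0]$. Split each interval $[r_n,r_{n+1}]$ at $\sqrt{r_nr_{n+1}}$.

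- On the first part, $\beta=\beta_n$, and $\alpha$ moves monotonically from $\alpha_n$ to $\alpha_{n+1}$.
- On the second part, $\alpha=\alpha_{n+1}$, and $\beta$ moves monotonically from $\beta_n$ to $\beta_{n+1}$.

By (11), the second part has length at least $\frac14\log\rho$ in the variable $\log r$. So we can arrange there that $|r\beta'(r)|\le8|\beta_{n+1}|/\log\rho\le\alpha_{n+1}$. Thus $\alpha'\ge0$ and $|r\beta'|\le\alpha$ everywhere. For $x=re$ with $|e|=1$,
$$\langle G'(x)h,h\rangle=\alpha|h|^2+r\alpha'\langle e,h\rangle^2+r\beta'\langle e,h\rangle\langle ie,h\rangle\ge\tfrac12\alpha_0|h|^2 ,$$
so $G$ is strongly monotone.

By construction, $w_n-\zeta_nG(w_n)=(1-i\tau)w_n/L$. This is a positive multiple of $e_n$ of modulus at least $2$. Hence Steps 1 and 2 return $v_n=e_n$ and the half-space $\mathcal H_n$ above. Since $G(e_n)=(\alpha_0+i\beta_0)e_n$, our sequence is an orbit of Algorithm 1.

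For $r\in[r_n,r_{n+1}]$ with $n$ large, (11) gives
$$\sup_{|x|\le r}|G(x)|\le\frac{(1+|\tau|)\,r}{\zeta_{n+1}}\le Cr\,\ell(\mu\rho^{n+1})\le Cr\,\ell(r).\qquad\square$$

**Theorem 1.** *Let $\theta\in[0,1)$ and $\vartheta\in(0,1]$, let $\{\zeta_n\}$ satisfy (2), and let $\ell$ be positive and non-decreasing. With $R_n$ as in (9), the following statements are equivalent:*

*(a) $\liminf_{n\to+\infty}\zeta_n\,\ell(\mu R_n)=0$ for every $\mu>0$.*

*(b) For every admissible problem on a bounded set with $\Gamma_f(r)=O(r\ell(r))$ as $r\to+\infty$, and all starting points, the sequences $\{u_n\},\{w_n\},\{v_n\},\{\eta_n\}$ of Algorithm 1 converge strongly to $v^*$.*

*If (a) fails, then (b) already fails for a strongly monotone $C^\infty$ operator, on $[-1,1]$ when $\vartheta\le\vartheta_*$ and on the unit disc when $\vartheta>\vartheta_*$.*

**Proof.** Assume (a). Since $\mathcal K$ is bounded, $\|w_n\|\le C_1(1+N_n)$. By Lemma 6, $N_n\le C_2R_n$ for $n\ge1$. Let $n_0$ be large, and put $B=C_2R_{n_0}\ge1$.

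Suppose that $n\ge n_0$ and $N_n\le B$. Then $\|w_n\|\le2C_1B$, so $\|t_n\|\le C_3B\,\ell(2C_1B)$, with $C_3$ independent of $n_0$. From (5) and $\zeta_n\le\zeta_{n_0}$ we get
$$N_{n+1}\le B\Big[q+\sqrt2\,M_f\zeta_{n_0}+2\sqrt2\,C_3\,\zeta_{n_0}\ell(2C_1C_2R_{n_0})\Big].$$
By (a), we can choose $n_0$ so that the bracket is at most $1$. Induction then gives $N_n\le B$ for all $n\ge n_0$. Hence $\{w_n\}$ is bounded, and Lemma 5 yields (b).

Now assume that (a) fails for some $\mu$. If $\vartheta>\vartheta_*$, apply Lemma 8. If $\vartheta\le\vartheta_*$, apply Lemma 7 with any $M>\mu/c$ and with $\ell$ replaced by a large constant multiple of itself. Both examples are admissible, with $v^*=0$. □

Below the curve (3), the constants can be located as well.

**Theorem 2.** *In the setting of Theorem 1, let $\vartheta<\vartheta_*$ and $M>0$. Consider the admissible problems on bounded sets with $M_f\le M$ and $\Gamma_f(r)\le r\ell(r)$ for all large $r$.*

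*(i) If $\liminf\zeta_n\ell(\mu S_n)<1$ for some $\mu>\dfrac{\vartheta M}{1-\theta}$, then Algorithm 1 converges strongly on all of them, from all starting points.*

*(ii) If $\liminf\zeta_n\ell(\mu S_n)>1$ for some $0<\mu<\dfrac{\vartheta M}{1-\theta}$, then it has an unbounded orbit on one of them.*

**Proof.** Part (ii) is Lemma 7. We prove (i).

As $\vartheta<\vartheta_*$, the last two terms of (7) sum to at most $-2\delta(\|g_n\|^2+b^2\|d_n\|^2)$ for some $\delta>0$. By (6),
$$\|\eta_n-v_n\|\le\sqrt{V_n}+b\|d_n\|+\|g_n\|+\operatorname{diam}\mathcal K .$$
Lemma 4(b) and Young's inequality therefore give
$$V_{n+1}\le V_n-\delta\big(\|g_n\|^2+b^2\|d_n\|^2\big)+2cM\zeta_n\sqrt{V_n}+C\zeta_n. \tag{12}$$

Choose $cM<\mu_1<\mu_2<\mu$. If $V_n$ exceeds a suitable constant, then (12) gives $\sqrt{V_{n+1}}\le\sqrt{V_n}+\mu_1\zeta_n$. Otherwise $V_{n+1}\le C$. Hence $\sqrt{V_n}\le C+\mu_1S_n\le\mu_2S_n$ for large $n$.

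Fix $\varepsilon\in(0,\frac18]$ with $(1+2\varepsilon)\mu_2\le\mu$. By hypothesis, there is $s<1$ such that $\zeta_{n_0}\ell(\mu S_{n_0})\le s$ for arbitrarily large $n_0$. Take such an $n_0$, and put $B=\mu_2S_{n_0}$. We claim that, if $n_0$ is large enough, then $V_n\le B^2$ for all $n\ge n_0$. This holds for $n=n_0$. Suppose that it holds for some $n\ge n_0$.

If $V_n\le B^2/4$, then (12) gives $V_{n+1}\le B^2/4+CB\le B^2$.

Let $V_n>B^2/4$. We show that
$$\|g_n\|^2+b^2\|d_n\|^2\ge\delta'B^2, \tag{13}$$
with $\delta'>0$ independent of $n$ and $n_0$. This is clear if $b\|d_n\|\ge\varepsilon B$. Otherwise (6) gives $B/4\le\|w_n-v^*\|\le(1+\varepsilon)B$. Since $B$ is large, it follows that $B/5\le\|w_n\|\le\mu S_{n_0}$. Consequently,
$$\zeta_n\|t_n\|\le\zeta_{n_0}\ell(\mu S_{n_0})\|w_n\|\le s\|w_n\|\le\tfrac{1+s}{2}\|w_n-v_n\|,$$
where the last step uses that $\mathcal K$ is bounded and $B$ is large. Lemma 4(d) now gives (13).

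From (12) and (13), $V_{n+1}\le V_n-\delta\delta'B^2+CB\le V_n$. The claim follows by induction. So $\{w_n\}$ is bounded, and Lemma 5 applies. □

**Remark 1.** The growth restriction is caused entirely by the half-space. Suppose that Step 3 minimizes over $\mathcal K$, as in [2]. Then Lemma 3 gives $N_{n+1}\le qN_n+\sqrt2\operatorname{diam}\mathcal K$, so $\{w_n\}$ is bounded. Lemma 4(a),(b) and Lemma 5 hold with the same proofs. That variant therefore converges on every admissible problem.

In contrast, no step sequence achieves this for Algorithm 1. Given $\{\zeta_n\}$, choose $\ell$ with $\ell(R_n)\ge1/\zeta_n$ for $n\ge1$, and apply Theorem 1.

We now specialize to variational inequalities and power step sizes.

**Corollary 1.** *Let $\zeta_n=(n+1)^{-p}$ with $0<p<1$. Consider the solvable variational inequalities on bounded sets $\mathcal K$ whose operator $G:\mathcal H\to\mathcal H$ is bounded on bounded sets and strongly pseudomonotone on $\mathcal K$. Growth bounds refer to $\|x\|\to+\infty$.*

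*(a) Let $\vartheta\le\vartheta_*$ and $k\ge1$. Algorithm 1 converges from all starting points for all such $G$ with $\|G(x)\|=O(\|x\|^k)$ if and only if $k<1/(1-p)$.*

*(b) Let $\vartheta>\vartheta_*$ and $k\ge0$. It does so for all such $G$ with $\|G(x)\|=O(\|x\|\log^k\|x\|)$ if and only if $k<p$.*

**Proof.** Apply Theorem 1, whose counterexamples are variational inequalities. In (a), take $\ell(r)=r^{k-1}$ and use $S_n\sim n^{1-p}/(1-p)$. In (b), take $\ell(r)=\log^k(e+r)$. □

## 4. Numerical Illustration

All values in this section come from closed formulas or from the theorems above.

**Example 1.** Let $G(x)=x+x^3$, $\mathcal K=[-1,1]$, $\theta=0$, $\vartheta=1$, $\zeta_n=1/\sqrt{n+1}$ and $u_0=1$. We show by induction that $u_n=1+2S_n$.

If this holds for $n$, then $u_n^2\ge1+4n$, because $S_n\ge\sqrt n$. Hence $\zeta_n(1+u_n^2)\ge2$, and $u_n-\zeta_nG(u_n)\le-u_n\le-1$. So $v_n=-1$, $\mathcal H_n\supset[-1,+\infty)$ and $u_{n+1}=u_n+2\zeta_n$.

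The orbit $1,\ 3,\ 3+\sqrt2,\dots$ diverges, although $G$ is strongly monotone on $\mathbb R$ and Lipschitz on $\mathcal K$. These parameters are allowed in [3]. Thus the Lipschitz hypothesis in Corollary 1 of that paper cannot be restricted to $\mathcal K$.

**Example 2.** Table 1 evaluates Theorem 1 for the four step sequences tested in [3].

**Table 1.** The exact range of $k>0$ for which Algorithm 1 converges on all admissible problems with $\Gamma_f(r)=O(r\ell(r))$.

| $\zeta_n$ | $S_n\sim$ | Case $\vartheta\le\vartheta_*$ | Case $\vartheta>\vartheta_*$, with $\ell=\log^k(e+r)$ |
|---|---|---|---|
| $\frac1{\sqrt{n+1}}$ | $2\sqrt n$ | $\ell=r^k$: $k<1$ | $k<\frac12$ |
| $\frac{\log(n+3)}{n+1}$ | $\frac12\log^2n$ | $\ell=\exp(r^k)$: $k<\frac12$ | $k<1$ |
| $\frac1{n+1}$ | $\log n$ | $\ell=\exp(r^k)$: $k<1$ | $k<1$ |
| $\frac1{(n+1)\log(n+3)}$ | $\log\log n$ | $\ell=\exp\exp(r^k)$: $k<1$ | $k\le1$ |

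The experiments in [3] use the parameter values $0.5$ and $0.8$, which we read as $\theta$ and $\vartheta$. Since $\vartheta_*(0.5)=0.5$, they belong to the last column. With $\zeta_n=1/(n+1)$, this choice can fail for a smooth strongly monotone operator of growth $r\log r$. Lowering $\vartheta$ to $0.5$ guarantees convergence up to growth $\exp(r^k)$, for every $k<1$.

**Example 3.** Let $\zeta_n=1/(n+1)$, $\ell(r)=e^r$ and $\vartheta<\vartheta_*$. Then $\zeta_n\ell(\mu S_n)$ has order $n^{\mu-1}$. In the class of Theorem 2, convergence is guaranteed if $M<(1-\theta)/\vartheta$, and it can fail if $M>(1-\theta)/\vartheta$. For $\vartheta=1/4$, raising $\theta$ from $0$ to $1/2$ lowers the critical value of $M$ from $4$ to $2$.

## 5. Conclusions

On a bounded feasible set, convergence of Algorithm 1 for strongly pseudomonotone problems is governed by the growth of the cost outside the set, and Theorem 1 gives the exact condition. The iterates can escape at most as fast as the sum of the step sizes when $\vartheta\le\vartheta_*$. They can escape geometrically when $\vartheta>\vartheta_*$, which sharply reduces the admissible growth.

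We have not treated unbounded feasible sets, variable $\theta_n$ and $\vartheta_n$, non-monotone step sizes, or over-relaxation. The critical constant for $\vartheta\ge\vartheta_*$ and the equality cases of Theorem 2 remain open.
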